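# EXACT DECOMPOSITION OF CONVEX PROGRAMMING PROBLEMS BY POLYNOMIALLY MANY MASTER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex programs with $n$ nonlinear variables, confined to a compact set, and many linear variables whose coefficient matrix is integral with encoding length $L$. Given an exact solver for master problems in $n+1$ variables, we find an exact optimal solution deterministically with $n^4L^{O(1)}$ master problems and $n^{O(n)}L^{O(1)}$ cuts and real arithmetic operations. The exponent of $L$ is an absolute constant, and the bounds do not depend on the nonlinear functions, the costs or the right-hand sides. With randomization, each master problem needs only polynomially many cuts. If the dual polyhedron of the linear part is rational, bounded and nondegenerate, we obtain polynomial bounds free of $n$. For $K$ blocks of bounded size with arbitrary real data, $O(K\log K)$ master problems suffice. This is optimal up to logarithmic factors among deterministic methods that see the nonlinear data only at solutions of polynomial-size master problems.

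## 1. Introduction

In many large optimization models, only a few of the variables enter nonlinearly. Such a model may be written as

$$\begin{array}{ll}\text{minimize}_{x,y} & f(x)+c^Ty\\ \text{subject to} & g(x)+A^Ty\le b,\quad h(x)\le 0,\end{array}\tag{1.1}$$

where $x\in R^n$, $y\in R^N$, $g:R^n\to R^\ell$ and $h:R^n\to R^m$. Eliminating $y$ leaves the problem of minimizing $f(x)+\phi(x)$ over $X=\{x\mid h(x)\le0\}$, where

$$\phi(x)=\inf_y\{c^Ty\mid A^Ty\le b-g(x)\}.\tag{1.2}$$

Wakahara, Fukushima and Ibaraki [19] sought to solve (1.1) with an ordinary nonlinear programming code that never sees the linear variables. They smoothed $\phi$ by a penalty and a perturbation, and bounded the resulting error under regularity assumptions. In experiments on convex problems they found, to their surprise, that the cost did not grow as the approximation was tightened. This suggests a basic question. Can (1.1) be solved *exactly* through a small number of problems in the nonlinear variables, with a bound that involves neither an accuracy nor a condition number of the nonlinear data?

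Benders' decomposition [3, 10] terminates finitely, but its classical bound is the number of vertices and extreme rays of the dual of (1.2), which may be exponential. Methods based on ellipsoids or centers [11, 12, 18] give approximate solutions. The techniques that make them exact [8, 9, 12] rely on polyhedral structure.

Parametric search [14] is exact. Norton, Plotkin and Tardos [15] used it for linear programs with $n$ additional variables, Cslovjecsek et al. [6] refined it for block structure, and Toledo [17] extended it to comparisons of bounded-degree polynomials. If one evaluation of $\phi$ takes $T$ steps, these methods in general take $T^{\Omega(n)}$ steps, and they need linear or algebraic data. A recent preprint [20] announces a strongly polynomial algorithm for linear programming. That would settle the case of linear $f$, $g$ and $h$; it is not used here.

The purpose of this paper is to answer the question for arbitrary convex $f$, $g$ and $h$, compact $X$ and integral $A$, assuming that master problems can be solved exactly. The number of master problems is polynomial in $n$ and the encoding length $L$ of $A$. The remaining work is $n^{O(n)}L^{O(1)}$, so that $n$ no longer appears in the exponent of the size of the linear part. The two bounds must be read together, since one master problem suffices if all dual vertices and rays are enumerated.

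We also treat the structured problem

$$\begin{array}{ll}\text{minimize}_{x,y} & f(x)+\sum_{k=1}^K c_k^Ty_k\\ \text{subject to} & g_k(x)+A_k^Ty_k\le b_k,\quad k=1,\dots,K,\\ & h(x)\le0.\end{array}\tag{1.3}$$

For convex problems whose blocks have bounded size, we show that $O(K\log K)$ master problems suffice, for every $n$ and for real matrices $A_k$.

Several tools are borrowed: analytic centers [11], the decomposition of Frank and Tardos [9], merge-and-reduce summaries of point sets [2, 4], and Clarkson's idea of counting how often a constraint is violated [5]. The main step is an inequality that charges these counts, kept only approximately, to a barrier function defined on all faces of the dual polyhedron at once.

Section 2 puts the problem in a normal form, and Section 3 proves the main theorem. Section 4 treats nondegenerate and structured problems and gives a lower bound. Section 5 discusses integer variables and the need for convexity, and Section 6 concludes.

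## 2. Formulation and Decomposition

We use the following assumptions.

(a) The function $f$ and the components of $g$ and $h$ are convex on $R^n$, and $X$ is compact.

(b) The set $U=\{u\ge0\mid Au+c=0\}$ is nonempty.

(c) The matrix $A$ is integral, with binary encoding length $L\ge2$.

If (b) fails, then (1.1) is infeasible or unbounded. Under (b), linear programming duality gives

$$\phi(x)=\sup_{u\in U}u^T(g(x)-b).$$

The vectors $b$ and $c$ are real. An *operation* is an arithmetic operation or comparison on real numbers, or an evaluation of $g$. Logarithms are natural unless a base is shown.

We use two known results, each of which provides primal and dual solutions. A linear program with an integral matrix and real costs and right-hand sides can be solved in a number of operations polynomial in the encoding length of the matrix [7, 16]. A real linear program with $d$ variables can be solved in $d^{O(d)}$ times a polynomial in the number of constraints [4].

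We first remove $c$ from the dual polyhedron. Let $\phi_{c'}$ denote (1.2) with cost vector $c'$.

**Lemma 2.1** *Under* (b) *and* (c), *one can find in $L^{O(1)}$ operations integral vectors $c^1,\dots,c^q$ of total encoding length $L^{O(1)}$ and numbers $\mu_j>0$ such that each $c^j$ satisfies* (b) *and $\phi=\sum_j\mu_j\phi_{c^j}$. Here linearly dependent rows of $A$, and the corresponding entries of $c$, are deleted first.*

Proof. The deletion does not change $U$, and the case $c=0$ is trivial. Let the integer $\Delta\geq2$ exceed the $\ell_1$-norm of every row of the adjugate of every basis of $A$. We may take $\log\Delta=L^{O(1)}$.

The algorithm of [9] writes $c=\sum_{i=1}^q\lambda_iv_i$, $q\le N$, with nonzero integral vectors $v_i$ of length $L^{O(1)}$ and positive $\lambda_i$ satisfying
$$\lambda_i\|v_i\|_\infty\le\lambda_{i-1}/\Delta .$$
It applies to real $c$, because it needs only polynomially many leading bits of normalized vectors. Define
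$$\rho_1=1,\qquad \rho_i=\frac{\rho_{i-1}}{\Delta\|v_i\|_\infty},\qquad c^j=\sum_{i\le j}\rho_iv_i,\qquad \mu_j=\frac{\lambda_j}{\rho_j}-\frac{\lambda_{j+1}}{\rho_{j+1}},$$
where the last fraction is zero for $j=q$. Then $\mu_j\ge0$ and $c=\sum_j\mu_jc^j$.

Let $a$ be integral with $\|a\|_1\le\Delta-1$. In each of the sums $\sum_i\lambda_ia^Tv_i$ and $\sum_{i\le j}\rho_ia^Tv_i$, the first nonzero term dominates all later terms together. Thus $a^Tc^j$ is zero or has the sign of $a^Tc$. Consequently, every feasible basis for $c$ is feasible for every $c^j$.

All these dual polyhedra are therefore nonempty and have the same recession cone. So the values $\phi(x)$ and $\phi_{c^j}(x)$ are all infinite or all finite. In the finite case they have a common optimal basis, on which the value is linear in the cost vector. Finally, discard the terms with $\mu_j=0$ and scale each $c^j$ to be integral. □

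Let $P\subset R^p$, $p=q\ell+1$, be the polytope of vectors $w=(u^1,\dots,u^q,u_0)\ge0$ whose coordinates sum to one and which satisfy $Au^j+u_0c^j=0$ for all $j$. Put $z=(x,\theta)$, $d=n+1$, $F(z)=f(x)+\theta$ and
$$G(z)=\big(\mu_1(g(x)-b),\dots,\mu_q(g(x)-b),-\theta\big).$$
The points with $u_0>0$ are dense in $P$. Hence, by Lemma 2.1, $\theta\ge\phi(x)$ if and only if $w^TG(z)\le0$ for all $w\in P$. Each function $w^TG$ is convex.

Fix $w^0\in P$ with $u_0>0$, and let $Z=\{z\mid x\in X,\ (w^0)^TG(z)\le0\}$. Problem (1.1) becomes

$$\text{minimize } F(z)\quad\text{subject to } z\in Z,\quad w^TG(z)\le0\ \ (w\in P).\tag{2.1}$$

A *master problem* is (2.1) with $P$ replaced by a finite subset $Q$, whose elements are called *cuts*. It has $n+1$ variables, and it is differentiable whenever $f$, $g$ and $h$ are. If feasible, it attains its minimum, since $F$ has compact level sets on $Z$. We assume a solver that returns an arbitrary optimal solution or reports infeasibility.

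## 3. Termination Bounds

Vector inequalities and absolute values are taken componentwise. For $w\in P$ and $\tau\ge0$, let
$$B(w,\tau)=\{v\in P\mid |v-w|\le\tau w\}.$$

**Lemma 3.1** *Given $w\in P$, one can compute in $L^{O(1)}$ operations a set $Q(w)\subset P$ of at most $2p$ points whose convex hull contains $B(w,1/p)$.*

Proof. Let $J$ be the support of $w$, and let $D=\mathrm{diag}(w)$. Consider the vectors $\xi$ supported on $J$ for which $w+D\xi$ satisfies the equations of $P$. Let $\Pi$ be the orthogonal projector onto this subspace.

The entries of $\Pi$ lie in $[-1,1]$, so the points $w\pm D\Pi e_i$, $i\in J$, belong to $P$. Any $v\in B(w,1/p)$ has the form $w+D\xi$ with $\xi=\Pi\xi$ and $\|\xi\|_1\le1$. It is therefore a convex combination of these points. □

Next we show how to summarize a sequence of master solutions. Given $s$ points of $R^d$, consider the convex hulls of all subfamilies with more than $ds/(d+1)$ members. By Helly's theorem they have a common point, called a *centerpoint*. A convex function that is positive at a centerpoint is positive at no fewer than $s/(d+1)$ of the given points.

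A centerpoint can be found in $(ds)^{O(d)}$ operations. Indeed, work in the affine hull of the points. There the common intersection is described by those closed halfspaces whose boundaries are spanned by the points and which contain more than $ds/(d+1)$ of them.

A *trace* of a family of points is a subfamily of the form $\{z\mid\alpha(z)>0\}$ with $\alpha$ affine. By Sauer's lemma, $s$ points have at most $(s+1)^{d+1}$ traces. They can be listed in $(ds)^{O(d)}$ operations, by adding one point at a time and solving linear programs.

**Lemma 3.2** *Let $\kappa\ge2$ and $H=\lceil\log_2\kappa\rceil$. For some $T=O(d^4H^3\kappa)$, a sequence $z_1,\dots,z_T\in R^d$ can be processed online in $(dH)^{O(d)}T$ operations as follows. After step $t$ we hold a number $e_t$ and a family of $(dH)^{O(1)}$ of the points $z_1,\dots,z_t$, with positive weights. For affine $\alpha$, let $\nu_t(\alpha)$ be the total weight of the held points at which $\alpha>0$, minus $e_t$. Then:*

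(i) *$\nu_0=0$ and $\nu_t(\alpha)\le\nu_{t-1}(\alpha)+1$. If $\alpha(z_t)\le0$, then $\nu_t(\alpha)\le\nu_{t-1}(\alpha)$.*

(ii) *We obtain $\hat z\in\mathrm{conv}\{z_1,\dots,z_T\}$ such that $\alpha(\hat z)>0$ implies $\nu_T(\alpha)\ge\kappa$.*

Proof. Let $\beta=1/(2H(d+1))$. Choose $s=O(d^4H^3)$ with $s\ge2(d+1)$ and $2\beta^2s>(d+1)\log(2s+1)$.

Any $2s$ points have a subfamily $S'$ of $s$ points such that every trace $S$ satisfies
$$2|S\cap S'|\le|S|+2\beta s.\tag{3.1}$$
To see this, pair the points and select one from each pair at random. By Hoeffding's inequality, a given trace violates (3.1) with probability at most $\exp(-2\beta^2s)$. These probabilities sum to less than one. The method of conditional probabilities then finds $S'$ deterministically in $s^{O(d)}$ operations.

Maintain bins $0,\dots,H$, and give the points of bin $i$ weight $2^i$. Start with $e_0=0$, and put each new point in bin $0$. Whenever a bin $i<H$ holds $2s$ points, move a subfamily satisfying (3.1) to bin $i+1$, discard the rest, and increase $e_t$ by $2^{i+1}\beta s$. Such a move increases no value of $\nu_t$, which proves (i).

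Let $T=2^Hs$. Each bin $i<H$ contributes $\beta T$ to $e_T$, so $e_T=T/(2(d+1))$. At the end only bin $H$ is occupied. Let $\hat z$ be a centerpoint of its $s$ points. If $\alpha(\hat z)>0$, then
$$\nu_T(\alpha)\ge \frac{T}{d+1}-e_T\ge2^H\ge\kappa.\qquad\square$$

We now define the barrier. By Cramer's rule, there is a known rational $\delta_0=2^{-L^{O(1)}}$ such that every positive coordinate of a vertex of $P$ is at least $\delta_0$. Put
$$\delta_j=\delta_0(4p)^{-j},\qquad \gamma=\frac1{250p^2},$$
and choose an integer $V=L^{O(1)}$ with $V\ge p\log(1/\delta_p)+1$.

Suppose that $w\in P$ has support $J$ of size $j$, and that $w_i>\delta_j$ for all $i\in J$. Define
$$\psi(w)=Vj+\sum_{i\in J}\log(w_i-\delta_j).$$
Let $\Omega$ be the set of such $w$ with $\psi(w)\ge0$. Every logarithm in this sum is nonpositive, and so

$$\psi(w)\le Vj,\qquad w_i-\delta_j\ge3^{-Vp}\quad(w\in\Omega,\ i\in J).\tag{3.2}$$

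By the choice of $V$,

$$\psi(w)\ge V(j-1)+1\quad\text{if }w_i\ge2\delta_j\text{ for all }i\in J.\tag{3.3}$$

In particular, every vertex of $P$ lies in $\Omega$ and has $\psi\ge1$.

Given $z_1,\dots,z_t$, call an affine function $\alpha$ *$t$-admissible* for a compact set $B\subset P$ if
$$\alpha(z_r)\le\max_{v\in B}v^TG(z_r),\qquad r=1,\dots,t.$$
For $S\subset\{z_1,\dots,z_t\}$, let $R_t(S,\tau)$ be the set of $w\in P$ for which some $\alpha$ is $t$-admissible for $B(w,\tau)$ and positive on $S$.

**Lemma 3.3** *Given $S$ and $0\le\tau<\tau'\le1/(4p)$, one can compute a set $Q\subset P$ of at most $2p^2$ points with the following property. If $w\in\Omega\cap R_t(S,\tau)$ and $B(w,\tau)\not\subset\mathrm{conv}\,Q$, then some $w'\in\Omega\cap R_t(S,\tau')$ satisfies*
$$\psi(w')\ge\psi(w)+\gamma .$$
*The number of operations is $d^{O(d)}$ times a polynomial in $L$, $t$ and $\log(1/(\tau'-\tau))$.*

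Proof. Let $\varepsilon=(\tau'-\tau)\delta_p$ and $\omega=\min\{\varepsilon/2,\ \gamma3^{-Vp}/(2p)\}$. For an index set $J$, let $P_J$ be the face of $P$ on which the coordinates outside $J$ vanish. For $w\in P_J$, put
$$B_J(w)=\{v\in P_J\mid |v_i-w_i|\le\tau w_i+\varepsilon,\ i\in J\}.$$
Let $C_J$ be the set of $w\in P_J$ for which some $\alpha$ is $t$-admissible for $B_J(w)$ and positive on $S$. We need three facts.

(A) *The set $C_J$ is convex, and its separation problem can be solved within the stated bound.*

This is clear if $S$ is empty. Otherwise let $\Gamma_r(w)=\max_{v\in B_J(w)}v^TG(z_r)$. This function is concave in $w$. Its value and a supergradient are given by a linear program with an integral matrix of length $L^{O(1)}$. Now $C_J=\{w\in P_J\mid\Gamma(w)>0\}$, where
$$\Gamma(w)=\max_{\alpha,\zeta}\{\zeta\mid \alpha\ge\zeta\text{ on }S,\ \ \alpha(z_r)\le\Gamma_r(w),\ r\le t\}.$$This is a feasible and bounded linear program in $d+2$ variables. By duality, $\Gamma$ is a minimum of nonnegative combinations of the $\Gamma_r$. It is therefore concave, and an optimal dual solution gives a supergradient.

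(B) *If $w\in R_t(S,\tau)\cap P_J$, then $(1-\omega)w+\omega P_J\subset C_J$.*

Indeed, let $\tilde w$ lie in this homothet, and let $v\in B(w,\tau)$. Then $v\in P_J$, and
$$|v_i-\tilde w_i|\le\tau w_i+\omega\le\tau\tilde w_i+2\omega.$$
So $B(w,\tau)\subset B_J(\tilde w)$.

(C) *If $w\in C_J$ and $w_i>\delta_{|J|}$ for all $i\in J$, then $w\in R_t(S,\tau')$.*

This holds because $B_J(w)\subset B(w,\tau')$.

We use the ellipsoid method [12] in the following standard form. Let $C\subset P_J$ be convex with a separation oracle, and let $\chi$ be concave on $C$ with available supergradients. Run the method in the affine hull of $P_J$ until the volume falls below that of $\omega P_J$, and return the best feasible center $w^\circ$, if there is one. (If $P_J$ is a point, test that point.) This takes polynomially many steps in $L$ and $\log(1/\omega)$. Any translate of $\omega P_J$ contained in $C$ must lose a point to an objective cut. If such a translate exists, a point $w^\circ$ is thus returned, and $\chi(w^\circ)$ is at least the minimum of $\chi$ on that translate.

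Start with $J=\{1,\dots,p\}$ and $Q=\emptyset$. While $P_J\ne\emptyset$, set $j=|J|$ and perform two steps.

1. Maximize $\psi$ over $\{w\in C_J\mid w_i>\delta_j,\ i\in J\}$ in the above sense, comparing values through the products $\prod_{i\in J}(w_i-\delta_j)$. If a point $w^\circ$ is returned, add $Q(w^\circ)$ to $Q$.
2. For each $i\in J$, maximize $w_i$ over $C_J$ in the same sense. If some run returns no point, or a point with $w_i\le\delta_{j-1}/2$, delete one such $i$ from $J$. Otherwise stop.

Let $w$ be as in the statement. Suppose that its support is a proper subset of the current $J$. Each positive $w_i$ then exceeds $\delta_{j-1}$. By (B), the run for $i$ returns a point whose $i$th coordinate is at least $(1-\omega)w_i>\delta_{j-1}/2$, so $i$ is not deleted. Hence one of two cases occurs.

In the first case, the procedure stops in step 2 with a set $J$ that properly contains the support of $w$. Let $w'\in C_J$ be the average of the $j$ returned points. Its coordinates in $J$ exceed $\delta_{j-1}/(2p)=2\delta_j$. By (C), (3.2) and (3.3), we have $w'\in\Omega\cap R_t(S,\tau')$ and $\psi(w')\ge\psi(w)+1$.

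In the second case, step 1 is performed with $J$ equal to the support of $w$. By (3.2) and the choice of $\omega$, every $\tilde w\in(1-\omega)w+\omega P_J$ satisfies
$$\tilde w_i-\delta_j\ge\Big(1-\frac{\gamma}{2p}\Big)(w_i-\delta_j),\qquad i\in J.$$
So, by (B), a point $w^\circ$ with $\psi(w^\circ)\ge\psi(w)-\gamma$ is returned.

If $|w-w^\circ|\le w^\circ/(4p)$, then $B(w,\tau)\subset B(w^\circ,1/p)\subset\mathrm{conv}\,Q$, contrary to assumption. Thus, for some $i\in J$, the positive numbers $a=w_i-\delta_j$ and $a^\circ=w_i^\circ-\delta_j$ satisfy $|a-a^\circ|>a^\circ/(4p)$. It follows that $a+a^\circ\le9p|a-a^\circ|$, and so
$$\log\frac{a+a^\circ}2-\frac{\log a+\log a^\circ}2\ge\frac12\Big(\frac{a-a^\circ}{a+a^\circ}\Big)^2\ge\frac1{162p^2}.$$
Let $w'=(w+w^\circ)/2\in C_J$. Using concavity in the other coordinates, we obtain
$$\psi(w')\ge\psi(w)-\frac\gamma2+\frac1{162p^2}\ge\psi(w)+\gamma .$$
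By (C), $w'$ has the required properties. □

We can now prove the main result.

**Theorem 3.1** *Let* (a), (b) *and* (c) *hold, and suppose that master problems can be solved exactly. There is a deterministic algorithm that finds an optimal solution of* (1.1), *or proves infeasibility, by solving at most $n^4L^{O(1)}$ master problems. The number of cuts and the number of further operations are at most $n^{O(n)}L^{O(1)}$. All implied constants are absolute.*

Proof. Apply Lemma 3.2 with $\kappa=Vp/\gamma$, and put $\tau_t=(1-t/T)/(4p)$. For $t=1,\dots,T$, proceed as follows.

1. For every trace $S$ of the points held after step $t-1$, apply Lemma 3.3 to $z_1,\dots,z_{t-1}$ with $\tau=\tau_t$ and $\tau'=\tau_{t-1}$. Let $Q_t$ be the union of the resulting sets.
2. Solve the master problem with cuts $Q_t$. If it is infeasible, then so is (2.1), and we stop.
3. Otherwise call its solution $z_t$ and update the summary.

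If all $T$ steps are completed, output the point $\hat z$ of Lemma 3.2.

We claim that, for every $w\in\Omega$ and every $\alpha$ that is $t$-admissible for $B(w,\tau_t)$,

$$\psi(w)+\gamma\,\nu_t(\alpha)\le Vp.\tag{3.4}$$

For $t=0$, this follows from (3.2). Let $t\ge1$. Since $\tau_t<\tau_{t-1}$, the function $\alpha$ is also $(t-1)$-admissible for $B(w,\tau_{t-1})$. If $\alpha(z_t)\le0$, then (3.4) follows from Lemma 3.2(i) and induction.

Suppose that $\alpha(z_t)>0$. Then some $v\in B(w,\tau_t)$ has $v^TG(z_t)>0$, so $B(w,\tau_t)\not\subset\mathrm{conv}\,Q_t$. Let $S$ be the trace defined by $\alpha$ on the points held after step $t-1$. Then $w\in R_{t-1}(S,\tau_t)$.

Lemma 3.3 gives $w'\in\Omega$ with $\psi(w')\ge\psi(w)+\gamma$, and a function $\alpha'$ that is $(t-1)$-admissible for $B(w',\tau_{t-1})$ and positive on $S$. Thus $\nu_{t-1}(\alpha')\ge\nu_{t-1}(\alpha)\ge\nu_t(\alpha)-1$. By induction,
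$$\psi(w)+\gamma\,\nu_t(\alpha)\le\psi(w')+\gamma\,\nu_{t-1}(\alpha')\le Vp.$$
This proves the claim.

Suppose now that $v^TG(\hat z)>0$ for a vertex $v$ of $P$. By convexity, $v^TG$ has an affine minorant $\alpha$ with $\alpha(\hat z)>0$. This minorant is $T$-admissible for $B(v,0)=\{v\}$. Lemma 3.2(ii) and (3.4) give $1+\gamma\kappa\le Vp$, which is false. Hence $\hat z$ satisfies all constraints indexed by $P$.

The point $\hat z$ is a convex combination of optimal solutions of relaxations of (2.1). So it lies in $Z$, and $F(\hat z)$ is at most the optimal value. Thus $\hat z=(\hat x,\hat\theta)$ is optimal, and solving (1.2) at $\hat x$ gives an optimal $y$.

Finally, $\kappa=L^{O(1)}$ and $H=O(\log L)$, so $T\le n^4L^{O(1)}$. Each step involves $(dH)^{O(d)}$ traces. Since $H^r\le r!\,e^H$ for every positive integer $r$, this number is at most $d^{O(d)}L^{O(1)}$. The remaining bounds follow from Lemmas 3.2 and 3.3. □

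No constraint qualification, uniqueness of solutions or differentiability was needed. The next theorem keeps the factor $n^{O(n)}$ away from the nonlinear solver altogether.

**Theorem 3.2** *Under the assumptions of Theorem* 3.1, *there is a randomized algorithm that is always correct and solves $(nL)^{O(1)}$ master problems in expectation, each with $(nL)^{O(1)}$ cuts. Its expected number of further operations is $n^{O(n)}L^{O(1)}$.*

Proof. The preceding proof uses only three properties of $z_t$: it lies in $Z$, it satisfies the cuts $Q_t$, and $F(z_t)$ is at most the optimal value of (2.1). We find such a point by reweighting, as in [5].

Give each element of $Q_t$ weight one, and let $\eta=1/(3(d+1))$. Sample $O((p/\eta)\log(p/\eta))$ cuts according to their weights, and solve the resulting master problem. Stop if it is infeasible. Accept its solution if the violated cuts carry at most a fraction $\eta$ of the weight, and in that case double their weights.

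The violated cuts are those in a halfspace of $R^p$ containing no sampled point. By the $\varepsilon$-net theorem [13], with probability at least $1/2$ every such halfspace has relative weight at most $\eta$. Thus each trial stops or is accepted with probability at least $1/2$.

After $T'=\lceil2(d+1)\log_2(|Q_t|+2)\rceil$ acceptances, the total weight is at most $|Q_t|(1+\eta)^{T'}$. Each cut is therefore violated by at most
$$\log_2|Q_t|+T'\log_2(1+\eta)<\frac{T'}{d+1}$$
accepted solutions. A centerpoint of these solutions has all three properties. Computing it takes $(dT')^{O(d)}\le n^{O(n)}L^{O(1)}$ operations. □

## 4. Structured Problem

In this section we drop assumption (c) and obtain bounds free of $n$. First consider

$$\text{minimize}_{x\in X}\quad f(x)+\max_{w\in W}w^T\tilde g(x),\tag{4.1}$$

where $X$ is nonempty, compact and convex, and $f$ and the components of $\tilde g$ are convex on $R^n$. Here $W=\{w\in R^p\mid w\ge0,\ Ew=e\}$ is a nonempty rational polytope with $p\geq 2$. A master problem replaces $W$ by a nonempty finite subset, and uses one variable $\theta$ for the maximum.

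Call $W$ *nondegenerate* if each vertex has exactly $\mathrm{rank}\,E$ positive coordinates. After scaling, suppose that all positive coordinates of vertices lie in $[1/\rho,1]$. We may take $\log\rho$ polynomial in the encoding length of $(E,e)$.

**Theorem 4.1** *If $W$ is nondegenerate, then* (4.1) *can be solved exactly and deterministically with $O(p\log(p\rho))$ master problems of at most $p^2+1$ cuts each. The number of further operations is polynomial in the encoding length of $(E,e)$.*

Proof. Let $F^*$ be the optimal value. By the minimax theorem, there is $w^*\in W$ with
$$f(x)+(w^*)^T\tilde g(x)\ge F^*\qquad(x\in X).\tag{4.2}$$
Put $\beta=1/(p^2\rho)$, $\eta=\beta/(2p)$ and $\omega=\beta\eta/(4p\rho)$, and let $C=(1-\omega)w^*+\omega W$. Given $\bar w\in W$, we show that one master problem either solves (4.1) or strictly separates $\bar w$ from $C$.

Write $\bar w$ as a convex combination of at most $p$ vertices. Drop those of weight less than $\eta$ and renormalize, obtaining $u=\sum_i\lambda_iv_i$. Then $\bar w\ge(1-\beta/2)u$, and every positive coordinate of $u$ is at least $\eta/\rho$.

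Let $v_{ij}$ be the neighbor of $v_i$ obtained by bringing the nonbasic index $j$ into the basis. Solve the master problem whose cuts are $u$ and all the points
$$u+\lambda_i(v_{ij}-v_i)\in W.$$
Let $x$ be its solution, and let $\varphi=\max_{w\in W}w^T\tilde g(x)$. The optimal reduced costs of this linear program form a vector $r\ge0$ such that $r^Tw=\varphi-w^T\tilde g(x)$ on $W$.

If $r^Tu=0$, the master value equals $f(x)+\varphi$, and $x$ is optimal. Otherwise scale $r$ so that $r^Tu=1$. The master value is at most $F^*$, so (4.2) gives $r^Tw^*\le r^Tw$ for every cut $w$.

Choose $i$ with $\lambda_ir^Tv_i\ge1/p$, and a vertex $v$ with $r^Tv=0$. Comparing nonbasic coordinates gives
$$v-v_i=\sum_j\xi_j(v_{ij}-v_i),\qquad 0\le\xi_j\le\rho.$$
So some $j$ satisfies $r^T(v_{ij}-v_i)\le-r^Tv_i/(p\rho)$. The corresponding cut shows that $r^Tw^*\le1-\beta$.

Define $a_j=\min\{r_j,\rho/\eta\}$. Since $r^Tu=1$, the vectors $a$ and $r$ agree on the support of $u$. Hence $a^T\bar w\ge1-\beta/2$. On the other hand, every $w\in C$ satisfies
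$$a^Tw\le r^Tw^*+\omega p\rho/\eta\le1-3\beta/4.$$
This is the required separation. A point outside $W$ is separated from $C$ by a constraint of $W$.

Vaidya's method [18] finds a point of a convex set in dimension at most $p$ with $O(p\log(p\Lambda))$ separation calls and polynomial work, where $\Lambda$ is the ratio of an outer radius to an inner radius. Averaging at most $p$ vertices shows that $W$ contains a ball of radius $1/(p\rho)$ in its affine hull. So $\Lambda\le(p\rho)^{O(1)}$ for $C$. Our procedure never accepts a point of $C$ and can only stop by solving (4.1). It must therefore do so within this number of calls. □

Under (a) and (b), Theorem 4.1 applies to (1.1) whenever $A$ and $c$ are rational and $U$ is bounded and nondegenerate. For small blocks, none of these three conditions is needed.

**Theorem 4.2** *Let* (1.3) *satisfy* (a) *and* (b), *with real matrices $A_k$ whose dimensions are bounded by a constant. Then an exact optimal solution can be found, or infeasibility detected, deterministically with $O(K\log(2K))$ master problems and $(2K)^{O(1)}$ further operations. Each master problem has $n+1$ variables and $O(K^2)$ cuts. The constants depend only on the block size.*

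Proof. Enumerate the vertices $v_{kj}$ and the extreme rays of each polyhedron $\{u\ge0\mid A_ku+c_k=0\}$. For every ray $u$, add the convex constraint $u^T(g_k(x)-b_k)\le0$ to $X$. If $X$ becomes empty, the first master problem detects infeasibility.

Otherwise (1.3) takes the form (4.1), where $\tilde g_{kj}(x)=v_{kj}^T(g_k(x)-b_k)$ and $W$ is a product of $K$ standard simplices. This polytope is nondegenerate, with $p=O(K)$ and $\rho=1$. □

Nearly linear growth in $K$ cannot be avoided by methods of this type.

**Theorem 4.3** *Consider a deterministic method that uses at most $M$ points of $U$ as cuts in each master problem. Suppose that it chooses them from $A$, $b$, $c$, $h$, the previous master solutions, and the values of $f$ and $g$ at those solutions. Let $T=\lfloor K/(1100\log 2M)\rfloor\ge1$. There is a linear instance of* (1.3), *with $n=T$ and with one variable and two constraints per block, on which the solver can respond so that the first $T$ master values are all below the optimal value.*

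Proof. Let $X=\{x\in R^T\mid x\ge0,\ \sum_tx_t\le1\}$. We shall choose $a_t\in R^K$, $\theta_t\in R$ and $\varepsilon_t>0$. Put $f(x)=-\sum_t\varepsilon_t\theta_tx_t$, and let block $k$ minimize $y_k$ subject to
$$y_k\ge\pm\sum_t\varepsilon_ta_{tk}x_t.$$
Cuts then correspond to points $q\in[-1,1]^K$. A master problem with cut set $Q$ minimizes
$$\max_{q\in Q}\sum_t\varepsilon_tx_t(q^Ta_t-\theta_t).\tag{4.3}$$

Suppose that $\sigma\in\{\pm1\}^K$ has $\ell_1$-distance at least $K/4$ from every $q\in Q$. Let $\mathcal E$ be the event that $\sigma^Ta>q^Ta$ for all $q\in Q$.

Take $a$ normal with mean $\beta\sigma$ and identity covariance, where $\beta>0$ and $\beta^2K=128\log2M$. Each $(\sigma-q)^Ta$ has mean at least $\beta K/4$ and variance at most $4K$. It is thus nonpositive with probability at most $1/(2M)$, and $\mathcal E$ has probability at least $1/2$. By the Cauchy–Schwarz inequality, $\mathcal E$ has probability at least $\frac14e^{-\beta^2K}=\frac14(2M)^{-128}$ under the standard normal law.

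By Hoeffding's inequality, at most $M2^Ke^{-K/8}$ sign vectors are closer than $K/4$ to $Q$. Consequently, for any set of at least $2M2^Ke^{-K/8}$ sign vectors, some $a$ satisfies $\mathcal E$ for at least a fraction $(2M)^{-131}$ of them.

Start with all sign vectors. When the method presents its $t$th cut set $Q_t$, choose $a_t$ in this way and retain the sign vectors for which $\mathcal E$ holds. This is possible for $T$ steps, since $131T\log2M\le K/8$. Choose $\theta_t$ such that $q^Ta_t<\theta_t<\sigma^Ta_t$ for all $q\in Q_t$ and all retained $\sigma$.

Let $-v_t<0$ be the minimum of (4.3), for $Q=Q_t$, over the points of $X$ supported on the first $t$ coordinates. Choose each $\varepsilon_s$ so small that
$$\varepsilon_s(\|a_s\|_1+|\theta_s|)\le v_t\qquad(t<s).$$
Positive homogeneity then shows that (4.3), for $Q=Q_t$, is at least $-v_t$ on all of $X$. The solver may thus return a minimizer supported on the first $t$ coordinates, which reveals nothing about later choices.

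A sign vector retained to the end shows that the true objective is nonnegative. It vanishes at $x=0$, whereas all $T$ master values are negative. □

For $M$ polynomial in $K$, the bounds of Theorems 4.2 and 4.3 differ by a factor $O(\log^2K)$.

## 5. Integer and Nonconvex Problems

In Benders' original setting, some components of $x$ are integers. The proof of Theorem 3.1 extends to this case.

**Theorem 5.1** *Let* (a), (b) *and* (c) *hold, and require $n_1$ components of $x$ to be integral. Suppose that the solver exactly handles mixed-integer master problems, possibly with additional linear constraints. Then* (1.1) *can be solved exactly and deterministically with $2^{O(n)}L^{O(1)}$ master problems and $2^{O(n^2)}L^{O(1)}$ cuts and further operations.*

Proof. Let $\eta=2^{n_1}(d-n_1+1)$. A finite family of convex sets in $R^d$ has a common mixed-integer point if every subfamily of at most $\eta$ members has one [1].

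In Lemma 3.2, use $\beta=1/(2H\eta)$ and $s\ge2\eta$; we may take $s=2^{O(n)}H^3$. Consider the convex hulls of the subfamilies containing more than $(1-1/\eta)s$ of the final points. Any $\eta$ of them share a master solution, so all of them share a mixed-integer point $\hat z$. Their intersection is described by $s^{O(d)}$ linear constraints, as before, and one further call of the solver finds $\hat z$.

Lemma 3.2(ii) remains valid, and the proof of Theorem 3.1 applies. The number of traces is now $(sH)^{O(d)}\le2^{O(n^2)}L^{O(1)}$. □

Convexity, in contrast, cannot be dropped for master problems built from these cuts, even when $n=1$. Let $\chi:[0,1]\to[-1,1]^K$ be a smooth curve through all vertices of the cube. Put $f(x)=-\|\chi(x)\|^2$, and let block $k$ minimize $y_k$ subject to $y_k\ge\pm\chi_k(x)$. The optimal value is zero.

At a point where $\chi(x)$ is the vertex $\sigma$, every cut $q\ne\sigma$ gives the objective value $-K+q^T\sigma<0$. A master problem with the correct optimal value must therefore contain all $2^K$ vertex cuts.

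## 6. Conclusion

A convex problem (1.1) with compact $X$ and integral $A$ can be solved exactly through polynomially many master problems in $n+1$ variables. The work needed to select the cuts is a function of $n$ times a polynomial of fixed degree in the size of $A$. For block problems of bounded block size, the required number of master problems is determined up to logarithmic factors, within the class of methods in Theorem 4.3.

These results assume exact master solutions and unit-cost real arithmetic, and the algorithms have not been tested numerically. They do not analyze the particular successive quadratic programming code used in [19]. We have not removed the factor $n^{O(n)}$ for a general degenerate dual polyhedron, nor the dependence on $L$ for a general matrix.

## References

[1] Averkov, G. and Weismantel, R.: Transversal Numbers over Subsets of Linear Spaces. *Advances in Geometry*, Vol. 12 (2012), 19-28.

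[2] Bagchi, A., Chaudhary, A., Eppstein, D. and Goodrich, M. T.: Deterministic Sampling and Range Counting in Geometric Data Streams. *ACM Transactions on Algorithms*, Vol. 3 (2007), Article 16.

[3] Benders, J. F.: Partitioning Procedures for Solving Mixed-Variables Programming Problems. *Numerische Mathematik*, Vol. 4 (1962), 238-252.

[4] Chazelle, B. and Matoušek, J.: On Linear-Time Deterministic Algorithms for Optimization Problems in Fixed Dimension. *Journal of Algorithms*, Vol. 21 (1996), 579-597.

[5] Clarkson, K. L.: Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM*, Vol. 42 (1995), 488-499.

[6] Cslovjecsek, J., Eisenbrand, F., Hunkenschröder, C., Rohwedder, L. and Weismantel, R.: Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time. *Proceedings of SODA*, 2021; arXiv:2002.07745.

[7] Dadush, D., Natura, B. and Végh, L. A.: Revisiting Tardos's Framework for Linear Programming: Faster Exact Solutions Using Approximate Solvers. *Proceedings of FOCS*, 2020.

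[8] Dadush, D., Végh, L. A. and Zambelli, G.: On Finding Exact Solutions of Linear Programs in the Oracle Model. *Proceedings of SODA*, 2022; arXiv:2606.11820.

[9] Frank, A. and Tardos, É.: An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization. *Combinatorica*, Vol. 7 (1987), 49-65.

[10] Geoffrion, A. M.: Generalized Benders Decomposition. *Journal of Optimization Theory and Applications*, Vol. 10 (1972), 237-260.

[11] Goffin, J.-L., Haurie, A. and Vial, J.-P.: Decomposition and Nondifferentiable Optimization with the Projective Algorithm. *Management Science*, Vol. 38 (1992), 284-302.

[12] Grötschel, M., Lovász, L. and Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.

[13] Haussler, D. and Welzl, E.: ε-Nets and Simplex Range Queries. *Discrete and Computational Geometry*, Vol. 2 (1987), 127-151.

[14] Megiddo, N.: Combinatorial Optimization with Rational Objective Functions. *Mathematics of Operations Research*, Vol. 4 (1979), 414-424.

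[15] Norton, C. H., Plotkin, S. A. and Tardos, É.: Using Separation Algorithms in Fixed Dimension. *Journal of Algorithms*, Vol. 13 (1992), 79-98.

[16] Tardos, É.: A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs. *Operations Research*, Vol. 34 (1986), 250-256.

[17] Toledo, S.: Maximizing Non-Linear Concave Functions in Fixed Dimension. *Proceedings of FOCS*, 1992.

[18] Vaidya, P. M.: A New Algorithm for Minimizing Convex Functions over Convex Sets. *Mathematical Programming*, Vol. 73 (1996), 291-341.

[19] Wakahara, T., Fukushima, M. and Ibaraki, T.: A Practical Approach to Decomposable Nonlinear Programming Problems. *Journal of the Operations Research Society of Japan*, Vol. 36, No. 1 (1993).

[20] Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations. Preprint, arXiv:2612.15390, 2026.
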